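# Fitting the drift of a reversible diffusion to its histogram: sharp bounds without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokern, Stuart and Vanden-Eijnden showed that a regularized likelihood for the drift of an ergodic reversible diffusion is minimized by fitting the drift to the smoothed empirical measure. We strengthen this link to a finite-time optimality theorem that needs no ergodicity. The process is assumed not to explode, and to be uniformly elliptic with a Hölder smooth potential near a window of interest. For every initial law and sampling step, we bound the sup-norm error of the fit in terms of the time spent near the window. The constants do not depend on the coefficients elsewhere. Under continuous observation, no estimator based on the whole path has a better rate. If in addition the noise is isotropic and the smoothness is not an integer, the fit estimates a given component of the force with the exact minimax constant, up to a factor $1+\varepsilon$. An upper bound, not claimed to be optimal, is also proved for the Langevin equation.

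**Key words.** nonparametric drift estimation, reversible diffusion, occupation measure, metastability, exact minimax constant, Langevin equation

**AMS subject classifications.** 62M05, 62G20, 60J60

## 1. Introduction

In molecular dynamics a potential is commonly read off from the logarithm of a histogram of the data. In statistics it is more usual to work with the likelihood of the path. This paper asks how much is lost by the first procedure, which ignores the order of the observations, and whether the data must have reached equilibrium for it to work.

The questions are most easily explained for the Smoluchowski equation

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t\qquad\text{in }\mathbb R^d. \tag{1.1}$$

If $\mu_T$ is the normalized occupation measure of $\{X_t\}_{t\in[0,T]}$, the negative log likelihood per unit time is

$$\frac{\beta}{2T}\big(V(X_T)-V(X_0)\big)+\frac\beta4\int\big(|\nabla V|^2-2\beta^{-1}\operatorname{div}\nabla V\big)\,d\mu_T .$$

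Pokern, Stuart and Vanden-Eijnden [21] regularize this functional by dropping the first term and replacing $\mu_T$ with a smooth positive density $\rho_T$. The minimizer is then $-\beta^{-1}\log\rho_T$, up to a constant [21, Theorem 2.6]. For a reversible diffusion with diffusion matrix $a$, the corresponding minimizer is [21, Theorem 2.7]

$$\hat b=\frac{\operatorname{div}(a\rho_T)}{2\rho_T}. \tag{1.2}$$

These theorems identify the minimizer but do not bound its error. The regularization is justified by letting $T\to\infty$ under exponential ergodicity, and in the general case by a conjecture on the discarded term. This regime is often out of reach. Equilibration times grow exponentially with the barrier heights, and at shorter times $\rho_T$ may give entirely wrong weights to the wells.

Formula (1.2), however, involves only $\nabla\log\rho_T$. To estimate the drift in a window, it is enough that $\rho_T$ be nearly *proportional* to the invariant density there. We show that this happens at a speed governed only by the coefficients near the window, provided that time is measured by the time $A_T$ spent near the window.

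Suppose that the process does not explode, that $a$ is locally $C^1$ and elliptic, and that the potential has local Hölder smoothness $s+1>1$ (Assumption 1 below). Our results are the following.

1. For continuous observation, isotropic noise and noninteger $s$, we find the exact sup-norm minimax error for a component of the force. The histogram fit attains it up to a factor $1+\varepsilon$ (Theorem 2.3), and no estimator using the whole path does better (Theorem 2.4).

2. For general $a$, any $s>0$ and any sampling step, we bound the error of (1.2) simultaneously at all times at which enough data have been collected near the window (Theorem 2.5). Under continuous observation the bound is of order $(\log A_T/A_T)^{s/(2s+d)}$, and this order is optimal (Theorem 2.6).

3. For the Langevin equation with a $C^2$ potential bounded from below, the histogram of the positions recorded at speed at most one obeys a similar bound with a slower rate (Theorem 3.1).

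The constants involve no spectral gap, so the results cover metastable, null recurrent and transient diffusions alike. The conjecture of [21] is not needed.

The closest earlier results assume ergodicity. For $d=1$, Dalalyan and Kutoyants [8] and Dalalyan [7] obtained exact $L^2$ constants for estimators of type (1.2). For $d\ge2$, density and drift estimation were studied by Dalalyan and Reiss [9], Strauch [24, 25] and Giordano and Ray [13]. Sup-norm rates are due to Aeckerle-Willems and Strauch [1, 2]. Without ergodicity, Spokoiny [23] and Loukianova and Loukianov [19] estimate a scalar drift from the increments of the path, and Karlsen and Tjøstheim [17] prove limit theorems for kernel estimates in null recurrent chains. Related local equilibrium effects appear in sampling [6] and in learning discrete distributions from metastable data [16]. To our knowledge, optimality of (1.2) without ergodicity is new, and the exact sup-norm constant is new even in the ergodic case.

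Our tools have classical sources. The form of the constant and the scheme of the lower bound come from Korostelev [18] and Donoho [10]. Boundedness of potentials of functions carried by a small set goes back to Neveu [20], and concentration through the Poisson equation is used in [14]. The exponential martingale is that of Donsker and Varadhan [11]; see also [5]. Self-normalized inequalities for regenerative processes are studied in [4].

Section 2 treats reversible processes and section 3 the Langevin equation. Section 4 lists what remains open. Two general lemmas are proved in the appendix.

## 2. Histogram fitting for time-reversible processes

### 2.1. Setup and local equilibrium

We consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a=\sigma\sigma^T,\qquad b=\tfrac12\operatorname{div}a-\tfrac12a\nabla U, \tag{2.1}$$

with $a$ known. Equation (1.1) is the case $a=2\beta^{-1}I$, $U=\beta V$. Balls $B(y,r)$ are closed, and $B_r=B(0,r)$. The window is $B_1$; other windows are obtained by translation and scaling. Fix $s>0$, put $k=\lceil s\rceil$ and $\gamma=s+1-k$, and define, with Euclidean tensor norms,

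$$[\psi]_E=\sup_{x\neq x'\in E}\frac{|\nabla^k\psi(x)-\nabla^k\psi(x')|}{|x-x'|^\gamma}.$$

**Assumption 1.**

1. The functions $a$ and $U$ are $C^1$ on $\mathbb R^d$, $a$ is positive definite, and the solution of (2.1) does not explode.
2. On $B_4$ we have $\Lambda^{-1}I\le a\le\Lambda I$, $|\nabla a|\le\Lambda$, $|\nabla^jU|\le\Lambda$ for $1\le j\le k$, and $[U]_{B_4}\le L$.

The semigroup $\mathsf P_t$ is then symmetric with respect to the measure with density

$$\pi=e^{-U}\Big/\int_{B_2}e^{-U},$$

and leaves it invariant. This measure may be infinite. We write $\pi(f)=\int f\pi$.

Let $\Delta\ge0$ be the sampling step. If $\Delta=0$, let $\nu$ be Lebesgue measure on $[0,\infty)$. Otherwise let $\nu$ give mass $\Delta$ to each point of $\{0,\Delta,2\Delta,\dots\}$. The variable $t$ always ranges over the support of $\nu$. Put

$$\ell_t(f)=\int_{[0,t)}f(X_v)\,\nu(dv),\qquad A_t=\ell_t(B_2).$$

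A *kernel* is a function $K\in C_c^\infty$ with integral one whose moments of degrees $1,\dots,k-1$ vanish. With $K_{y,h}(x)=h^{-d}K((x-y)/h)$, set

$$u_{t,h}(y)=\ell_t(K_{y,h}),\qquad \bar u_h(y)=\pi(K_{y,h}),\qquad \hat U_{t,h}=-\log u_{t,h}.$$

Thus $u_{t,h}/t$ is the density $\rho_t$ in (1.2). Each bound on $\hat U_{t,h}$ below includes the assertion that $u_{t,h}>0$ on $B_1$.

Unless stated otherwise, the positive constants $C,c$ depend only on $d,s,L,\Lambda,K$, and on $\varepsilon$ when it is present. They never depend on $\Delta$, on the initial law, or on the coefficients outside $B_4$. For $h\le c$, Taylor's formula gives on $B_1$

$$|\bar u_h-\pi|\le Ch^k,\qquad |\nabla\log\bar u_h+\nabla U|\le Ch^s. \tag{2.2}$$

We use Aronson's lower bound [3] in the following form. Consider $\frac12\operatorname{div}(a\nabla)$ plus a bounded first order term, uniformly elliptic on $B(y,2r)$ with $r\le2$, and killed on leaving that ball. Its transition density at time $r^2$ is at least $cr^{-d}$ on $B(y,r)\times B(y,r)$. Consequently, for every ball $S\subset B_2$ of radius $r$,

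$$\sup_\Gamma|\mathsf P_{r^2}(x,\Gamma)-\mathsf P_{r^2}(x',\Gamma)|\le1-c\qquad(x,x'\in S). \tag{2.3}$$

Lemma 5.1 in the appendix therefore applies to each such ball. It yields the following form of local equilibrium.

**Lemma 2.1.** *Let Assumption 1 hold. Let $S\subset B_2$ be a ball of radius $r$, let $|\phi|\le\mathbf 1_S$, and let $mr^d\ge(1+\Delta)z>0$. With probability at least $1-Ce^{-z}$, for all $t$ with $A_t\le m$,*

$$\ell_t(S)\le Cmr^d,\qquad |\ell_t(\phi)-A_t\pi(\phi)|\le C\sqrt{(1+\Delta)mr^dz}, \tag{2.4}$$

*and, if $\pi(\phi)=0$,*

$$|\ell_t(\phi)|\le C\sqrt{(r^2+\Delta)mr^dz}. \tag{2.5}$$

*Proof.* Apply Lemma 5.1 on $B_2$ to $f=\mathbf 1_S-\pi(S)\mathbf 1_{B_2}$, with $G=C(1+\Delta)$ and $\lambda=1/(4G)$. This gives

$$\ell_t(S)-\pi(S)A_t\le4Gz+\tfrac12\big(\ell_t(S)+\pi(S)A_t\big),$$

which proves the first bound in (2.4).

Next take $f=\pm(\phi-\pi(\phi)\mathbf 1_{B_2})$. Then $\ell_t(|f|)\le Cmr^d$ by the first bound, and the choice $\lambda=(2G)^{-1}\sqrt{(1+\Delta)z/(mr^d)}$ gives the second.

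For (2.5), apply Lemma 5.1 on $S$ to $f=\pm\phi$, with $G=C(r^2+\Delta)$ and $\lambda=(4G)^{-1}\sqrt{(r^2+\Delta)z/(mr^d)}$. ∎

**Proposition 2.2.** *Let Assumption 1 hold and let $N=m/(1+\Delta)\ge C$. With probability at least $1-C/N$, the following hold on $B_1$ for all $t$ with $m/2\le A_t\le m$ and all $h\in[N^{-1/(s+d)},c]$:*

$$\Big|\frac{u_{t,h}}{A_t\bar u_h}-1\Big|\le C\sqrt{\frac{\log N}{Nh^d}}\le\frac12, \tag{2.6}$$

$$\Big|\nabla^j\log\frac{u_{t,h}}{\bar u_h}\Big|\le Ch^{-j}\sqrt{\frac{(h^2+\Delta)\log N}{mh^d}},\qquad j=1,2. \tag{2.7}$$

*Proof.* Take $z=(3d+4)\log N$. Since $Nh^d\ge N^{s/(s+d)}$, Lemma 2.1 applies to balls of radius of order $h$. Apply (2.4) to $h^dK_{y,h}$. For $|\alpha|=1,2$, apply (2.5) to

$$h^{d+|\alpha|}\Big(\partial_y^\alpha K_{y,h}-\frac{\partial^\alpha\bar u_h(y)}{\bar u_h(y)}K_{y,h}\Big),$$

which is bounded by $C$ and has $\pi$-integral zero.

Do this for $(y,h)$ in a net of mesh $N^{-3}$, which has at most $CN^{3d+3}$ points. The test functions are supported in $B_2$ and are $CN$-Lipschitz in $(y,h)$ for the sup norm. Moving off the net therefore costs at most $CmN^{-2}$. The right sides of (2.4) and (2.5) are at least $cm\sqrt{h^{d+2}/N}\ge cmN^{-2}$, so the bounds extend to all $(y,h)$.

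We obtain (2.6). After division by $u_{t,h}\ge cm$, we also obtain

$$\Big|\frac{\partial^\alpha u_{t,h}}{u_{t,h}}-\frac{\partial^\alpha\bar u_h}{\bar u_h}\Big|\le Ch^{-|\alpha|}\sqrt{\frac{(h^2+\Delta)\log N}{mh^d}}.$$

The square root is at most one, and $|\nabla\bar u_h/\bar u_h|\le C$. Hence (2.7) follows from $\nabla^2\log u=\nabla^2u/u-(\nabla u/u)^{\otimes2}$. ∎

### 2.2. The Smoluchowski equation: the exact constant

In this subsection $a=2D(x)I$ for a scalar diffusivity $D$. This includes (1.1) and the general one-dimensional equation. We estimate $\partial_1U$; any other direction is obtained by rotation. Define

$$\omega=\sup\big\{\partial_1\psi(0):\ \psi\in C^\infty(\mathbb R^d),\ \nabla\psi\text{ compactly supported},\ [\psi]_{\mathbb R^d}\le1,\ \|\nabla\psi\|_2\le1\big\},$$

$$H(n)=\Big(\frac{4d\log n}{(2s+d)L^2n}\Big)^{1/(2s+d)},\qquad \mathcal R(n)=\omega LH(n)^s .$$

By Lemma 5.2, $0<\omega<\infty$. The effective sample size is

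$$n_t=wA_t,\qquad w=\min_{B_1}D\pi .$$

**Theorem 2.3.** *Let $s\notin\mathbb N$ and $\varepsilon>0$. There are a kernel $K$ and a bandwidth $\hat h_t$, computed from $\ell_t$ and $D$, with the following property. Let Assumption 1 hold with $a=2DI$, and let $m\ge C$. With probability at least $1-Cm^{-c}$,*

$$\sup_{B_1}\big|\partial_1\hat U_{t,\hat h_t}-\partial_1U\big|\le(1+\varepsilon)\mathcal R(n_t)$$

*for all $t$ such that $A_t\ge m$ and $\Delta\le cH(A_t)^2$.*

*Proof.* Take $K,F,R,\omega_1$ from Lemma 5.2, with $\omega_1+\|F\|_2\le(1+\varepsilon/2)\omega$. Then fix a small $\eta>0$. Put $\hat n_t=\min_{B_1}Du_{t,H(A_t)}$, and let $\hat h_t$ be the largest integer power of $1+\eta$ not exceeding $H(\hat n_t)$.

It suffices to treat the times with $m/(1+\eta)\le A_t\le m$, since the failure probabilities can then be summed over a geometric sequence of values of $m$. We also fix a horizon $T$ and consider $t\le T$. No bound will depend on $T$, so we may let $T\to\infty$ at the end. The symbol $o(1)$ refers to $m\to\infty$ and is uniform.

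We work on the event of Proposition 2.2. By (2.2) and (2.6), $\hat n_t/n_t=1+o(1)$. So $\hat h_t$ is one of at most seven deterministic numbers $h$, each within a factor $(1+\eta)^3$ of $H(wm)$. Fix such an $h$ and a point $y\in B_1$, and let $S=B(y,Rh)$. By the choice of $c$ in the statement, we may assume that $\Delta/h^2$ is as small as we wish.

*Step 1: the bias.* The tensor $\nabla^k\pi+\pi\nabla^kU$ is Lipschitz on $B_4$, so $[\pi]_S\le(L+Ch^{1-\gamma})\pi(y)$. Apply Lemma 5.2 to $\pi(y+h\,\cdot)$ and use (2.2). Since $k>s$,

$$|\partial_1\log\bar u_h(y)+\partial_1U(y)|\le\omega_1Lh^s+Ch^k=(\omega_1+o(1))Lh^s. \tag{2.8}$$

*Step 2: the variance.* Let $f=\partial_{y_1}K_{y,h}-\big(\partial_1\log\bar u_h(y)\big)K_{y,h}$. Then

$$\pi(f)=0,\qquad |f|\le Ch^{-d-1}\mathbf 1_S,\qquad \partial_1\log\frac{u_{t,h}}{\bar u_h}(y)=\frac{\ell_t(f)}{u_{t,h}(y)}.$$

Let $g$ be the function associated with $f$ in Lemma 5.1, so that $|g|\le G=Ch^{1-d}$. We claim that

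$$\pi(fg)\le(1+\eta)v,\qquad v=\frac{\pi(y)\|F\|_2^2}{D(y)h^d}. \tag{2.9}$$

Put $F_h(x)=h^{-d}F((x-y)/h)$, so that $\partial_{y_1}K_{y,h}=-\operatorname{div}F_h$. The function $f\pi+\pi(y)\operatorname{div}F_h$ is supported in $S$, has integral zero, and is bounded by $Ch^{-d}$. Integration by parts and the Poincaré inequality on $S$ give, for $\phi\in H^1_{\rm loc}$,

$$|\pi(f\phi)|\le\big(\pi(y)h^{-d/2}\|F\|_2+Ch^{1-d/2}\big)\|\nabla\phi\|_{L^2(S)}\le(1+Ch)\sqrt{v\,\mathcal E(\phi)}.$$

Here $\mathcal E(\phi)=\pi(D|\nabla\phi|^2)$ is the Dirichlet form.

The resolvent $g_0=\int_0^\infty e^{-t/T}\mathsf P_tf\,dt$ satisfies $\mathcal E(g_0)\le\pi(fg_0)$. Taking $\phi=g_0$ gives $\pi(fg_0)\le(1+Ch)^2v$. If $\Delta>0$, the spectral theorem and the inequality $x/(1-e^{-x})\le1+x$ give

$$\pi(fg)\le\pi(fg_0)+\Delta\pi(f^2).$$

Since $\Delta\pi(f^2)\le C(\Delta/h^2)v$, this proves (2.9).

*Step 3: the deviation at a point.* We have $|fg|\le Ch^{-2d}\mathbf 1_S$ and $\log m/(mh^d)\le Ch^{2s}$. By (2.4), outside an event of probability $Cm^{-3}$,

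$$\ell_t(fg)\le(1+\eta+o(1))mv,\qquad G\ell_t(|f|)\le Cmv.$$

Use Lemma 5.1 for $\pm f$, with

$$z=(1+2\eta)\frac{d}{2s+d}\log m,\qquad\lambda=\sqrt{z/(mv)}.$$

Since $\lambda G=o(1)$, we get $|\ell_t(f)|\le(2+O(\eta))\sqrt{zmv}$ outside a further event of probability $18e^{-z}$. By (2.6), $u_{t,h}(y)\ge(1-O(\eta))m\pi(y)$. Hence

$$\Big|\partial_1\log\frac{u_{t,h}}{\bar u_h}(y)\Big|\le(1+O(\eta))\|F\|_2\sqrt{\frac{4z}{wmh^d}}\le(1+O(\eta))\|F\|_2Lh^s. \tag{2.10}$$

*Step 4: the supremum.* Apply (2.10) on a net of $B_1$ with mesh $h^{1+\eta}$. It has at most $Cm^{(1+\eta)d/(2s+d)}$ points, so the total failure probability is at most $Cm^{-c}$. By (2.7) with $j=2$, moving off the net costs at most $Ch^{s+\eta}$.

Adding (2.8), the error is at most $(1+O(\eta))(\omega_1+\|F\|_2)LH(n_t)^s$. It remains to take $\eta$ small. ∎

The next theorem shows that neither the order of the observations nor their increments can improve this bound. It holds near each smooth potential in the interior of the class.

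**Theorem 2.4.** *Let $\Delta=0$, $a=2DI$, $s\notin\mathbb N$ and $\varepsilon\in(0,1)$. Let $U_0$ be smooth on $B_4$ and satisfy Assumption 1, with strict inequalities in the bounds on the potential. There is a probability measure $\Pi$ on potentials $U$ satisfying Assumption 1 and $|\nabla U-\nabla U_0|\le\varepsilon\mathbf 1_{B_1}$, with the following property. For every starting point $x$, bounded stopping time $T$, estimator $\tilde v$ based on $\{X_t\}_{t\in[0,T]}$, and $m\ge C$,*

$$\int\mathbb P_{U,x}\Big(A_T\ge m,\ \sup_{B_1}|\tilde v-\partial_1U|\le(1-\varepsilon)\mathcal R(n_T)\Big)\,\Pi(dU)\le Cm^{-c}.$$

*Here the constants may also depend on the restrictions of $U_0$ and $D$ to $B_4$.*

*Proof.* The prior places bumps at all scales at once, because $A_T$ is random.

*Step 1: the prior.* Fix a small $\eta>0$. Choose $\psi$ admissible in the definition of $\omega$, with $\partial_1\psi(0)\ge(1-\eta)\omega$. Let $\pi_0,w_0$ correspond to $U_0$, and choose a ball $O\subset B_1$ on which $D\pi_0\le(1+\eta)w_0$. Choose disjoint cubes $O_j\subset O$ of side $cj^{-2}$, and put

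$$m_j=(1+\eta)^j,\qquad h_j=(1+\eta)^{-4/(2s+d)}H(w_0m_j).$$

For each $j\ge j_0$, pack $O_j$ with disjoint cubes of side $M_0h_j$, where $M_0$ is large. Denote their centers by $y_i$, $i\in\mathcal I_j$, so that $|\mathcal I_j|\ge cj^{-2d}h_j^{-d}$. Define

$$\psi_i=(1-\eta)Lh_j^{s+1}\psi\big((\cdot-y_i)/h_j\big),\qquad \Psi=\sum_{j\ge j_0}\sum_{i\in\mathcal I_j}\theta_i\big(\psi_i-\psi_i(x_*)\big).$$

Here $x_*\notin B_1$ is fixed and the $\theta_i$ are independent uniform signs. Let $\Pi$ be the law of $U=U_0+\Psi$.

The supports of two gradients $\nabla\psi_i$, of levels $j$ and $j'$, are at distance at least $M_0(h_j+h_{j'})/4$. Thus $[\Psi]_{\mathbb R^d}\le(1-\eta)L$ for large $M_0$. Also $\|\Psi\|_{C^k}\to0$ as $j_0\to\infty$, uniformly in the signs.

Since $\gamma<1$, the Hölder quotient of $\nabla^kU_0$ is at most $\eta L$ at distances below some $r_0>0$. At larger distances, that of $\nabla^k\Psi$ is at most $L-[U_0]_{B_4}$ if $j_0$ is large. Hence $[U]_{B_4}\le L$. The other bounds on $U$ hold for large $j_0$, and nonexplosion follows from Girsanov's theorem. We may also assume that $\pi/\pi_0$ lies between $(1+\eta)^{-1}$ and $1+\eta$.

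*Step 2: the posterior.* Fix $j$, and condition on the path and on all signs outside $\mathcal I_j$. The gradients have disjoint supports, so the remaining signs are independent under the posterior. By Girsanov's theorem, the posterior probability of their true values is

$$\prod_{i\in\mathcal I_j}\Big(1+e^{-M^i_T-\frac12\langle M^i\rangle_T}\Big)^{-1},\qquad M^i_t=-\theta_i\int_0^t\langle\sigma^T\nabla\psi_i(X_v),dW_v\rangle. \tag{2.11}$$

The martingales $M^i$ are orthogonal, and $\langle M^i\rangle_t=2\ell_t(D|\nabla\psi_i|^2)$. Apply (2.4) with $z=2\log m_j$. Outside an event of probability $C/m_j$, if $A_T\le m_j$, then for all $i\in\mathcal I_j$

$$\langle M^i\rangle_T\le2(1+\eta)^2w_0m_jL^2h_j^{2s+d}+o(\log m_j)\le J:=\frac{8d\log m_j}{(1+\eta)(2s+d)}. \tag{2.12}$$

Knight's theorem [22, Chapter V] represents orthogonal continuous martingales as $M^i_t=Z^i(\langle M^i\rangle_t)$, with independent Brownian motions $Z^i$ on an enlarged space. Call $i$ *good* if $Z^i(r)+r/2\le1$ for all $r\le J$. By a change of drift and the reflection principle, this has probability at least

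$$e^{-J/8}\,\mathbb P\Big(\max_{[0,J]}Z^i\le1,\ Z^i(J)\ge0\Big)\ge cJ^{-3/2}e^{-J/8}.$$

The expected number of good indices is therefore at least $2m_j^c$ for large $j$. By Chebyshev's inequality, there are at least $m_j^c$ of them outside an event of probability $Cm_j^{-c}$.

So, if $A_T\le m_j$ and neither exceptional event occurs, (2.11) is at most $\delta_j=(1+e^{-1})^{-m_j^c}$.

*Step 3: conclusion.* Estimate $\theta_i$ by the sign of $\tilde v(y_i)-\partial_1U_0(y_i)$. Suppose that $m_{j-1}\le A_T\le m_j$. Then $n_T\ge w_0m_j/(1+\eta)^2$, and for small $\eta$

$$(1-\varepsilon)\mathcal R(n_T)<(1-\eta)^2\omega Lh_j^s\le\partial_1\psi_i(y_i).$$

On the event in the theorem, all signs in $\mathcal I_j$ are thus estimated correctly.

The probability that a guess is correct while its posterior probability is at most $\delta_j$ is itself at most $\delta_j$. Level $j$ therefore contributes at most $\delta_j+Cm_j^{-c}$. Sum over the $j$ with $m_j\ge m$. ∎

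For a recurrent process $A_T\to\infty$ almost surely, and the two theorems identify $\mathcal R(n_T)$ as the asymptotic minimax error. If (1.1) is ergodic with invariant probability density $\rho_0$, then

$$\mathcal R(n_T)\sim\omega L^{d/(2s+d)}\Big(\frac{4d\beta\log T}{(2s+d)\,T\min_{B_1}\rho_0}\Big)^{s/(2s+d)}.$$

The theorems do not require waiting for this limit. They apply, with unchanged constants, while the process is still confined by arbitrarily high barriers outside $B_4$.

### 2.3. General time-reversible diffusions

We now allow any diffusion matrix, smoothness and sampling step. Put $N_t=A_t/(1+\Delta)$ and

$$h_t=\max\Big\{\Big(\frac{\log N_t}{A_t}\Big)^{1/(2s+d)},\ \Big(\frac{\Delta\log N_t}{A_t}\Big)^{1/(2s+2+d)}\Big\}.$$

Let $\hat b_t$ be given by (1.2) with $\rho_t=u_{t,h_t}/t$, for any fixed kernel. When $\rho_t>0$ on $B_1$, this is the minimizer in [21, Theorem 2.7].

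**Theorem 2.5.** *Let Assumption 1 hold, and let $\Delta\ge0$ and $N\ge C$. With probability at least $1-C/N$, for all $t$ with $N_t\ge N$, we have $\rho_t>0$ on $B_1$ and*

$$\sup_{B_1}|\hat b_t-b|\le Ch_t^s .$$

*Proof.* We have

$$\Big(\frac{\log N_t}{2N_t}\Big)^{1/(2s+d)}\le h_t\le\Big(\frac{\log N_t}{N_t}\Big)^{1/(2s+2+d)}.$$

Hence Proposition 2.2 applies to $h_t$ on each block $2^{j-1}N\le N_t\le2^jN$, $j\ge1$. The failure probabilities sum to at most $C/N$. Positivity follows from (2.6). Next,

$$\hat b_t-b=\tfrac12a\big(\nabla\log u_{t,h_t}+\nabla U\big).$$

By (2.2) and (2.7), its norm is at most

$$Ch_t^s+C\sqrt{\frac{\log N_t}{A_th_t^d}}+C\sqrt{\frac{\Delta\log N_t}{A_th_t^{d+2}}}\le Ch_t^s.\qquad∎$$

**Theorem 2.6.** *Let $\Delta=0$ and $s>0$. Let $a$ and $U_0$ satisfy Assumption 1, with strict inequalities in the bounds on the potential. Then the conclusion of Theorem 2.4 holds with $(1-\varepsilon)\mathcal R(n_T)$ replaced by $c(\log A_T/A_T)^{s/(2s+d)}$.*

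*Proof.* In the construction above, take any ball $O\subset B_1$ and $h_j=(\log m_j/m_j)^{1/(2s+d)}$. Replace the amplitude $(1-\eta)L$ by a small constant $L'\le L-[U_0]_{B_4}$. The bound $[U]_{B_4}\le L$ now follows from the triangle inequality.

Formula (2.11) is unchanged, with $\langle M^i\rangle_t=\ell_t(\langle\nabla\psi_i,a\nabla\psi_i\rangle)$. By (2.4), this is at most $CL'^2\log m_j\le J$ when $A_t\le m_j$, outside the same kind of exceptional event as in (2.12). The rest of the proof applies with $\partial_1\psi_i(y_i)\ge ch_j^s$. ∎

Since $a$ is known, an estimator of $b$ yields one of $\partial_1U$ whose error is at most a constant times as large. The rate in Theorem 2.5 is therefore optimal for $\Delta=0$. Discrete data are a function of the path, so the lower bound also applies to them, and sampling costs only a constant factor as long as $\Delta\le(\log A_t/A_t)^{2/(2s+d)}$.

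## 3. A nonreversible process: the Langevin equation

Lemma 5.1 does not use reversibility. We apply it to

$$dq_t=p_t\,dt,\qquad dp_t=-\beta D_0p_t\,dt-\nabla V(q_t)\,dt+\sqrt{2D_0}\,dW_t, \tag{3.1}$$

the process considered in [21, Theorem 3.2]. Let $V\in C^2(\mathbb R^d)$ be bounded from below. Then the process does not explode and preserves the possibly infinite measure $e^{-\beta(V(q)+|p|^2/2)}dq\,dp$.

We record positions only when the speed is at most one:

$$\ell_t(f)=\int_{[0,t)}f(q_v)\mathbf 1_{\{|p_v|\le1\}}\,\nu(dv).$$

Define $A_t$, $N_t$ and $\hat U_{t,h}$ from this measure as before. Constants may now also depend on $\beta$ and $D_0$.

**Theorem 3.1.** *Let $V$ be as above, and let $U=\beta V$ satisfy the bounds on the potential in Assumption 1, with $B_8$ in place of $B_4$. Put $h_t=(\log N_t/N_t)^{1/(2s+2+d)}$. For every initial law, $\Delta\ge0$ and $N\ge C$, with probability at least $1-C/N$,*

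$$\sup_{B_1}|\nabla\hat U_{t,h_t}-\nabla U|\le Ch_t^s\qquad\text{for all $t$ with }N_t\ge N.$$

*Proof.* We verify (5.1) for $S=B_2\times B_1$ by a coupling with change of measure, as in [15]. Let $E$ be the event that the position stays in $B_3$ until time $\tau$. The force is bounded on $B_3$, so we can choose a constant $\tau\le1/2$ with $\mathbb P_y(E)\ge1/2$ for all $y\in S$.

For $y,y'\in S$, let $\xi$ be the cubic polynomial such that $(\xi,\dot\xi)$ equals $y'-y$ at time $0$ and vanishes at time $\tau$. On $[0,\tau]$ we have $|\xi|\le5$ and $|\dot\xi|+|\ddot\xi|\le C$.

The path $(q+\xi,p+\dot\xi)$ starts at $y'$ and meets $(q,p)$ at time $\tau$. Until $q$ leaves $B_3$, the shifted position stays in $B_8$, and the shifted path solves (3.1) with a bounded adapted drift added to $W$. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\mathbb P_y\big(E,\ (q_\tau,p_\tau)\in\Gamma\big)^2\le C\,\mathsf P_\tau(y',\Gamma).$$

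Thus $\mathsf P_\tau(y,\Gamma)\ge3/4$ implies $\mathsf P_\tau(y',\Gamma)\ge c$, which proves (5.1).

The invariant measure is a product. So $f(q)\mathbf 1_{\{|p|\le1\}}$ has integral zero exactly when $\int fe^{-U}=0$. Use Lemma 5.1 on $S$ throughout the proofs of Lemma 2.1 and Proposition 2.2. Both results then hold with $1+\Delta$ in place of $r^2+\Delta$ and $h^2+\Delta$. As in Theorem 2.5, the error is at most

$$Ch_t^s+C\sqrt{\frac{\log N_t}{N_th_t^{d+2}}}\le Ch_t^s.\qquad∎$$

## 4. Conclusions and open problems

For continuously observed reversible diffusions, the histogram fit of [21] has the best possible sup-norm rate, whether or not the process has equilibrated. For isotropic noise and noninteger smoothness it also has the best possible constant. Several questions are not settled here.

- We have not determined the exact constant for anisotropic noise or integer $s$.
- We prove no matching lower bound when $\Delta$ is much larger than the squared bandwidth, or for the Langevin equation.
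- Our bandwidths use $s$, and in Theorem 2.3 also $L$. Adaptation to these quantities is not treated.

## 5. Appendix

### 5.1. Additive functionals carried by a small set

Let $Y$ be a nonexplosive strong Markov process with continuous paths, semigroup $\mathsf P_t$ and $\sigma$-finite invariant measure $\pi$. Define $\ell_t$ from $Y$ as in section 2.1. Let $S$ be closed, with $0<\pi(S)<\infty$, and suppose that for some $\tau,\kappa>0$

$$\sup_\Gamma|\mathsf P_\tau(y,\Gamma)-\mathsf P_\tau(y',\Gamma)|\le1-\kappa\qquad(y,y'\in S). \tag{5.1}$$

**Lemma 5.1.** *Let $f$ be a bounded Borel function vanishing outside $S$, with $\pi(f)=0$. Let $G\ge2(\tau+\Delta)\|f\|_\infty/\kappa$, fix $T>0$, and put*

$$g=\int e^{-v/T}\mathsf P_vf\,\nu(dv).$$

*Then $|g|\le G$. For every initial law, $z>0$ and $0<\lambda\le1/(2G)$, with probability at least $1-9e^{-z}$, for all $t\le T$,*

$$\ell_t(f)\le\frac z\lambda+\lambda\ell_t(fg)+2\lambda^2G^2\ell_t(|f|)\le\frac z\lambda+2\lambda G\ell_t(|f|).$$

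*The inequality between the outer terms holds with the same probability for all $t$ simultaneously.*

*Proof.* The function $g$ is bounded and $\pi$-integrable, and $\pi(g)=0$ by invariance. Let $g_-=\inf_Sg$ and $g_+=\sup_Sg$. If $\varsigma$ is the first observation time at which $Y\in S$, the strong Markov property gives

$$g(y)=\mathbb E_y\big[e^{-\varsigma/T}g(Y_\varsigma);\ \varsigma<\infty\big].$$

If $g_->0$, then $g\ge0$ everywhere and $g>0$ on $S$, contradicting $\pi(g)=0$. Hence $g_-\le0$, and likewise $g_+\ge0$. The same formula now shows that $g_-\le g\le g_+$ on the whole state space.

Choose an observation time $\tau'\in[\tau,\tau+\Delta]$. Condition (5.1) also holds at $\tau'$, and

$$g=\int_{[0,\tau')}e^{-v/T}\mathsf P_vf\,\nu(dv)+e^{-\tau'/T}\mathsf P_{\tau'}g.$$

Comparing two points of $S$ gives

$$g_+-g_-\le2\tau'\|f\|_\infty+(1-\kappa)(g_+-g_-).$$

Thus $|g|\le G$.

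Put $\varphi=1+\lambda g\in[1/2,3/2]$. We claim that

$$Z_t=\varphi(Y_t)\exp\big(\lambda\ell_t(f/\varphi)-t/T\big)$$

is a supermartingale.

If $\Delta=0$, then $g(Y_t)+\ell_t(f-g/T)$ is a martingale. By the product rule [12, section 4.3], so is $\varphi(Y_t)\exp\big(\lambda\ell_t((f-g/T)/\varphi)\big)$. The claim follows because $|\lambda g/\varphi|\le1$.

If $\Delta>0$, then $g=\Delta f+e^{-\Delta/T}\mathsf P_\Delta g$. Therefore

$$\mathsf P_\Delta\varphi\le\varphi-\lambda\Delta f+\frac{\Delta}{2T}\le\varphi\exp\Big(-\frac{\lambda\Delta f}{\varphi}+\frac\Delta T\Big),$$

which again proves the claim.

By the maximal inequality, $\lambda\ell_t(f/\varphi)\le z$ for all $t\le T$ outside an event of probability $3e^{1-z}\le9e^{-z}$. Finally,

$$\frac f\varphi=f-\lambda fg+\frac{\lambda^2fg^2}{\varphi}\ge f-\lambda fg-2\lambda^2G^2|f|.$$

This gives the stated inequalities. The outer terms do not involve $T$, so for them we may let $T\to\infty$. ∎

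### 5.2. A nearly optimal kernel

The following is a version of the optimal recovery duality of [10], with smooth compactly supported representers.

**Lemma 5.2.** *We have $0<\omega<\infty$. For every $\eta>0$ there are $R>0$, $\omega_1\ge0$, a kernel $K$ and a smooth vector field $F$, both supported in $B_R$, such that*

$$\operatorname{div}F=\partial_1K,\qquad\omega_1+\|F\|_2\le\omega+\eta,$$

$$\Big|\int K\,\partial_1\psi-\partial_1\psi(0)\Big|\le\omega_1[\psi]_{B_R}\qquad\text{for all }\psi\in C^{k,\gamma}(B_R).$$

*Proof.* Suppose that $[\psi]_B\le1$ and $\|\nabla\psi\|_{L^2(B)}\le1$ on a ball $B$ of radius one. Comparing $\nabla\psi$ with its Taylor polynomial, and using the equivalence of norms on polynomials of degree less than $k$, we get

$$|\nabla^j\psi|\le C\quad\text{on }B,\qquad1\le j\le k. \tag{5.2}$$

Thus $\omega<\infty$. Positivity is clear.

Let $J_R$ be a smooth even probability density supported in $B_{1/R}$. Define

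$$\omega(R)=\sup\big\{\partial_1\psi(0):\ [\psi]_{B_R}\le1,\ \|\nabla(J_R*\psi)\|_{L^2(B_{R-1})}\le1\big\}.$$

We first show that $\limsup_{R\to\infty}\omega(R)\le\omega$.

Take an admissible $\psi$ and put $\chi=J_R*\psi$. Then $[\chi]_{B_{R-1}}\le1$, and $\chi$ satisfies (5.2) on $B_{R-1}$. We have $|\nabla^k\psi-\nabla^k\chi|\le R^{-\gamma}$. Downward induction on the order of the derivative gives $|\partial_1\psi(0)-\partial_1\chi(0)|\le CR^{-\min(s,1)}$.

Among the dyadic annuli $\{r\le|x|\le2r\}$ with $\sqrt R\le r\le(R-1)/2$, choose one on which $\int|\nabla\chi|^2\le C/\log R$. Let $\bar\chi$ be the mean of $\chi$ on this annulus, taken separately on its two components if $d=1$. Let $0\le\zeta\le1$ be a smooth cutoff, equal to one near $B_r$ and zero outside $B_{3r/2}$, with $|\nabla^i\zeta|\le Cr^{-i}$. Define $\tilde\chi=\chi$ on $B_r$ and $\tilde\chi=\bar\chi+\zeta(\chi-\bar\chi)$ outside $B_r$.

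The gradient of $\tilde\chi$ has compact support. By the Poincaré inequality on the annulus, $\|\nabla\tilde\chi\|_2\le1+C/\sqrt{\log R}$.

To bound $[\tilde\chi]_{\mathbb R^d}$, expand $\nabla^k\tilde\chi$ by the Leibniz rule, and use (5.2) together with $|\chi-\bar\chi|\le Cr$ on the annulus. The $\gamma$-Hölder seminorm of $\zeta\nabla^k\chi$ is at most $1+Cr^{-\gamma}$. Each term with $i$ derivatives on $\zeta$, $0<i<k$, has sup norm and Lipschitz constant at most $C/r$. The term $(\chi-\bar\chi)\nabla^k\zeta$ has sup norm at most $Cr^{1-k}$ and Lipschitz constant at most $Cr^{-k}$, hence Hölder seminorm at most $Cr^{-s}$.

Thus $[\tilde\chi]_{\mathbb R^d}\le1+o(1)$, and $\partial_1\psi(0)\le\omega+o(1)$ uniformly in $\psi$, as required.

Fix $R$ with $\omega(R)\le\omega+\eta$. The functional $\psi\mapsto\partial_1\psi(0)$ is bounded by $\omega(R)$ times the maximum of the two seminorms in the definition of $\omega(R)$. By the Hahn–Banach theorem on the product of the two seminormed spaces, there are $\omega_1\ge0$ and $F_0\in L^2(B_{R-1};\mathbb R^d)$ such that

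$$\omega_1+\|F_0\|_2\le\omega(R),\qquad\Big|\partial_1\psi(0)-\int\langle F_0,\nabla(J_R*\psi)\rangle\Big|\le\omega_1[\psi]_{B_R}.$$

The field $F=J_R*F_0$ is smooth and supported in $B_R$, and $\|F\|_2\le\|F_0\|_2$. It satisfies

$$\Big|\partial_1\psi(0)-\int\langle F,\nabla\psi\rangle\Big|\le\omega_1[\psi]_{B_R}.$$

Let $\Sigma$ be the reflection in the first coordinate. Testing with $-\psi\circ\Sigma$ shows that $-\Sigma F\circ\Sigma$ has the same properties. After averaging the two fields, we may assume that $\operatorname{div}F$ is odd in $x_1$. Then

$$K(x)=\int_{-\infty}^{x_1}\operatorname{div}F(v,x_2,\dots,x_d)\,dv$$

is smooth and supported in $B_R$, and $\int\langle F,\nabla\psi\rangle=\int K\,\partial_1\psi$. Taking for $\psi$ the polynomials of degree at most $k$ shows that $K$ is a kernel. ∎

## References

[1] C. Aeckerle-Willems and C. Strauch, *Sup-norm adaptive simultaneous drift estimation for ergodic diffusions*, arXiv:1808.10660.

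[2] C. Aeckerle-Willems and C. Strauch, *Sup-norm adaptive drift estimation for multivariate nonreversible diffusions*, Ann. Statist., 50 (2022).

[3] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa, 22 (1968), pp. 607–694.

[4] I. Banerjee and P. Alquier, *Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence*, arXiv:2610.30119.

[5] R. Cerf, *A martingale minimax exponential inequality for Markov chains*, arXiv:2211.04856.

[6] X. Cheng, B. Wang, J. Zhang, and Y. Zhu, *Fast conditional mixing of MCMC algorithms for non-log-concave distributions*, Adv. Neural Inf. Process. Syst., 36 (2023).

[7] A. Dalalyan, *Sharp adaptive estimation of the drift function for ergodic diffusions*, Ann. Statist., 33 (2005), pp. 2507–2528.

[8] A. Dalalyan and Y. A. Kutoyants, *Asymptotically efficient trend coefficient estimation for ergodic diffusion*, Math. Methods Statist., 11 (2002), pp. 402–427.

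[9] A. Dalalyan and M. Reiss, *Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case*, Probab. Theory Related Fields, 137 (2007), pp. 25–47.

[10] D. L. Donoho, *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery*, Probab. Theory Related Fields, 99 (1994), pp. 145–170.

[11] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, I*, Comm. Pure Appl. Math., 28 (1975), pp. 1–47.

[12] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.

[13] M. Giordano and K. Ray, *Nonparametric Bayesian inference for reversible multidimensional diffusions*, Ann. Statist., 50 (2022).

[14] P. W. Glynn and D. Ormoneit, *Hoeffding's inequality for uniformly ergodic Markov chains*, Statist. Probab. Lett., 56 (2002), pp. 143–146.

[15] A. Guillin and F.-Y. Wang, *Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality*, J. Differential Equations, 253 (2012), pp. 20–40.

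[16] A. Jayakumar, A. Y. Lokhov, S. Misra, and M. Vuffray, *Discrete distributions are learnable from metastable samples*, arXiv:2410.13800.

[17] H. A. Karlsen and D. Tjøstheim, *Nonparametric estimation in null recurrent time series*, Ann. Statist., 29 (2001), pp. 372–416.

[18] A. P. Korostelev, *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl., 38 (1993), pp. 737–743.

[19] D. Loukianova and O. Loukianov, *Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions*, Ann. Inst. H. Poincaré Probab. Statist., 44 (2008).

[20] J. Neveu, *Potentiel markovien récurrent des chaînes de Harris*, Ann. Inst. Fourier, 22 (1972), pp. 85–130.

[21] Y. Pokern, A. M. Stuart, and E. Vanden-Eijnden, *Remarks on drift estimation for diffusion processes*, Multiscale Model. Simul., 8 (2009), pp. 69–95.

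[22] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, Berlin, 1999.

[23] V. G. Spokoiny, *Adaptive drift estimation for nonparametric diffusion model*, Ann. Statist., 28 (2000), pp. 815–836.

[24] C. Strauch, *Sharp adaptive drift estimation for ergodic diffusions: the multivariate case*, Stochastic Process. Appl., 125 (2015).

[25] C. Strauch, *Exact adaptive pointwise drift estimation for multidimensional ergodic diffusions*, Probab. Theory Related Fields, 164 (2016).
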